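# Counting Solutions of Random 3-SAT: The Exact Phase Transition of #3SAT(≥ 2^{n/2}) and the Solution Number up to Density 2.56

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bailey, Dalmau and Kolaitis observed that the PP-complete problem #3SAT($\ge 2^{n/2}$) has a phase transition near clause density 2.5, and proved the bounds 0.9227 and 2.595. We prove that this transition is sharp and locate it exactly. The critical density is the unique root of an explicit variational equation, and it lies between 2.3 and 2.56. The same equation gives the transition of #3SAT($\ge2^{\gamma n}$) for every $1/2\le\gamma<1$. The main step is a proof of the Monasson–Zecchina formula for the exponential growth rate of the number of solutions of random 3-SAT at all densities up to 2.56. The explicit range known before ended at 0.448. The proof needs no computer assistance.

## Introduction

Phase transitions occur in counting problems as well as in decision problems. The basic example is due to (Bailey et al. 2007), who asked whether a 3CNF formula on $n$ variables has at least $2^{n/2}$ solutions. For random formulas with $rn$ clauses, their experiments place a transition near $r=2.5$, and their theorems confine it to $[0.9227,\,2.595]$. Following this work, (Yin and Huang 2011) studied the same question in Model RB. There the domains grow with $n$, and the number of solutions is close to its expectation. They suggested looking for similar estimates in other random models.

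For 3-SAT the expectation exceeds the typical number of solutions by an exponential factor. The correct exponent was predicted by (Monasson and Zecchina 1996). The interpolation method shows that their prediction is an upper bound (Franz and Leone 2003, Panchenko and Talagrand 2004). A matching lower bound is known for 2-SAT (Achlioptas et al. 2021), and for $k$-SAT up to the condensation threshold when $k$ is sufficiently large (He et al. 2026).

For $k=3$, the best result we know is that of (Chatterjee et al. 2025), which builds on (Montanari and Shah 2007). It proves the formula in the Gibbs uniqueness region. That region is known to contain the densities below about 0.448, and it cannot extend past 1.637. So uniqueness cannot reach the transition of #3SAT($\ge2^{n/2}$).

In this paper we prove the formula for all $r\le2.56$ and deduce the exact transition. The proof has three parts.

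First, on the limiting tree, distant variables of a random solution carry vanishing information about the root. We use information percolation (Polyanskiy and Wu 2017), together with a new Fourier inequality that separates the information from the random biases of the variables.

Second, we plant an assignment while keeping the local statistics of the formula. This shows that there are as many near-solutions as predicted. The step draws on (Bordenave and Caputo 2015, Mossel et al. 2015, Bapst and Coja-Oghlan 2016, Coja-Oghlan et al. 2018).

Third, we pass to exact solutions. For this we prove, by linear algebra, that the critical clauses of a random solution are stochastically dominated by independent percolation.

## Preliminary

Throughout, $d=3r$ is the average variable degree, and logarithms are natural.

**Definition 1** (*Random instance*) *The formula $\Phi$ has $n$ variables and $M=\lfloor rn\rfloor$ clauses. Each clause has three slots, and each slot receives an independent uniform variable and sign. Let $Z$ be the number of solutions. For $\beta>0$ let $Z_\beta=\sum_\sigma e^{-\beta\,\mathrm{viol}(\sigma)}$, where $\mathrm{viol}(\sigma)$ counts the clauses violated by $\sigma$.*

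With probability bounded away from zero, no clause repeats a variable and no two clauses coincide. Our theorems therefore also hold in the models that forbid repetitions.

**Definition 2** (*Bethe value*) *Let $\pi$ be a symmetric law on $\mathbb R$ with finite first moment. Let all $m_i$ and $m_{ai}$ be independent copies of $(1+\tanh(h/2))/2$ with $h\sim\pi$. Let $a$ range over a set of Poisson$(d)$ size, let $s_a$ be independent uniform signs, and put $u_a=-\ln(1-m_{a1}m_{a2})$. Define $\mathrm{BP}(\pi)$ as the law of $\sum_as_au_a$, and put*

$$B_r(\pi)=E\ln\Big(\prod_{s_a=1}e^{-u_a}+\prod_{s_a=-1}e^{-u_a}\Big)-2r\,E\ln(1-m_1m_2m_3),\qquad B(r)=\inf_\pi B_r(\pi).$$

We quote the interpolation bound (Franz and Leone 2003, Panchenko and Talagrand 2004; for odd clause length see Talagrand 2011, Section 6.5). It states that $\limsup n^{-1}E\ln Z_\beta$ is at most the value obtained from $B_r(\pi)$ by multiplying each product of $m$'s by $1-e^{-\beta}$. We have $Z\le Z_\beta$, and changing one clause changes $\ln Z_\beta$ by at most $\beta$. Applying Azuma's inequality and letting $\beta\to\infty$ gives

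$$\Pr[\,n^{-1}\ln Z>B_r(\pi)+\delta\,]\to0\quad\text{for every }\pi\text{ and every }\delta>0. \tag{1}$$

**Definition 3** (*Limiting tree*) *The tree $\mathbb T$ has a root variable $o$. Every variable has Poisson$(d)$ child clauses, every clause has two child variables, and edges carry independent uniform signs. Depth counts generations of variables.*

*Given a fixed point $\pi=\mathrm{BP}(\pi)$, attach a field $h_v$ to every variable so that*

$$h_v=\sum_{a\text{ child of }v}s_{va}u_a,\qquad u_a=-\ln(1-m_1m_2),\qquad m_i=\frac1{1+e^{s_{ai}h_i}},$$

*where $1,2$ are the children of $a$. The fields at each depth are independent with law $\pi$, and independent of the tree above them.*

*The broadcast measure $\mu$ makes the root true with odds $e^{h_o}$. Given a variable, the children $i$ of each child clause are drawn independently with odds $e^{h_i}$, conditioned on the clause being satisfied.*

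The fields exist by Kolmogorov's extension theorem. The tree $\mathbb T$ is the local limit of the signed incidence graph of $\Phi$.

**Definition 4** (*Contraction coefficient*) *The contraction coefficient of a channel $X\to Y$ is the least $\eta$ such that $I(U;Y)\le\eta I(U;X)$ for all Markov chains $U\to X\to Y$.*

It equals the $\chi^2$ contraction coefficient (Ahlswede and Gács 1976, Polyanskiy and Wu 2017). For a binary channel that produces a given output with probabilities $p$ and $q$ under the two inputs, this gives

$$\eta=\big(\sqrt{p(1-q)}-\sqrt{q(1-p)}\big)^2\ \ge\ (p-q)^2. \tag{2}$$

For a field $h$ we always write

$$x=h/2,\qquad \tau=\tanh x,\qquad t=\tau^2,\qquad y=x^2-t.$$

We use the standard relations

$$x^2=\sum_{j\ge1}\frac{O_j}{j}t^j,\quad O_j=1+\frac13+\dots+\frac1{2j-1},\qquad \ln\cosh x\le\frac{x^2}2-\frac{x^4}{12}+\frac{x^6}{45}. \tag{3}$$

## Phase Transitions of #3SAT($\ge2^{\gamma n}$)

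**Theorem 1** *For $1/2\le\gamma<1$, the equation $B(r)=\gamma\ln2$ has a unique root $r_{cr}$ in $(0,2.56)$, and*

$$\lim_{n\to\infty}\Pr[Z\ge2^{\gamma n}]=1\quad\text{when }r<r_{cr},$$

$$\lim_{n\to\infty}\Pr[Z\ge2^{\gamma n}]=0\quad\text{when }r>r_{cr}.$$

*For $\gamma=1/2$ we have $2.3<r_{cr}<2.56$.*

The proof uses Theorem 2 of the next section. Both theorems need a fixed point with explicit moment bounds.

**Lemma 1** *Let $\mathcal K$ be the set of symmetric laws with $E\cos\theta h\ge e^{-0.9\theta^2}$ for all real $\theta$. Every $\pi\in\mathcal K$ satisfies*

$$Ex^2\le0.45,\qquad T:=Et\le0.261,\qquad Eu^2\le0.2327. \tag{4}$$

*If $d\le7.7$, then $\mathrm{BP}$ has a fixed point in $\mathcal K$.*

*Proof.* The first bound follows from Fatou's lemma as $\theta\to0$.

The function $1-t=\operatorname{sech}^2(h/2)$ has a positive Fourier transform. Its mean is therefore at least its mean under $x\sim N(0,0.45)$. By (3), $\operatorname{sech}^2x\ge e^{-x^2}(1+x^4/6-2x^6/45)$. With $v=0.45/1.9$ we get

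$$1-T\ge1.9^{-1/2}(1+v^2/2-2v^3/3)>0.739.$$

For the third bound, write $\ln^2(1-z)=\sum_{j\ge2}c_jz^j$, where $c_j=\frac2j\sum_{i<j}\frac1i$. Put $m=(1+\tau)/2$, $u_0=\ln(4/3)$ and

$$\delta_j(h)=\tfrac12\big(m^j+(1-m)^j\big)-2^{-j}.$$

This is a polynomial in $t$ with nonnegative coefficients and no constant term, so $\delta_j\le t(\frac12-2^{-j})$. Let $S(h)=\sum_jc_j\delta_j(h)^2$. Minkowski's inequality gives

$$Eu^2=\sum_jc_j(2^{-j}+E\delta_j)^2\le u_0^2+(\ln^22-2u_0^2)\,T+\big(E\sqrt S\big)^2. \tag{5}$$

The function $S$ is the even part of $\frac12\ln^2(1-m^2)+\frac12\ln^2(1-m+m^2)-2\ln^2(1-m/2)+u_0^2$. Take $h>0$, and set

$$L=-\ln(1-t),\quad L_9=-\ln(1-t/9),\quad\lambda=\ln(1+t/3),\quad x_3=\operatorname{artanh}(\tau/3).$$

Expanding the logarithms gives

$$S=u_0\Big(\frac L2-\lambda-\frac{3L_9}2\Big)+\frac{(L+L_9)^2}8+\frac{\lambda^2-L_9^2}2+\frac{(x-3x_3)(x+x_3)}2. \tag{6}$$

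Put $\xi=x-\tau$. For $j\ge2$, $O_j$ is at least each of $\frac43$, $\frac{2j}{j+1}$ and $\frac{10j}{6j+3}$. Comparing coefficients by (3), we obtain

$$L\le t+\tfrac34y,\qquad L\le t+\tfrac12t^2+\tfrac12ty,\qquad\tau\xi\le\tfrac13t^2+0.3\,ty,\qquad\xi\le\tfrac13\tau x^2.$$

Since $y=2\tau\xi+\xi^2$, we also have $\xi\le y/(2\tau)$. Multiplying the two bounds on $\xi$ gives $\xi^2\le(ty+y^2)/6$. Furthermore,

$$\tfrac t3-\tfrac{t^2}{18}\le\lambda\le\tfrac t3,\qquad \tfrac t9+\tfrac{t^2}{162}\le L_9\le\tfrac t9+0.011y,\qquad x_3\ge\tfrac\tau3+\tfrac{\tau^3}{81}.$$

In particular, the last term of (6) is at most $\frac23\tau\xi+\frac12\xi^2-\frac2{81}t^2$. The four terms of (6) are now at most

$$0.0853t^2+0.072ty,\qquad 0.1544t^2+0.212ty+0.073y^2,$$
$$0.0494t^2,\qquad 0.1976t^2+0.284ty+0.084y^2.$$

Their sum is at most $(0.7t+0.41y)^2=(0.29t+0.41x^2)^2$. So (5) yields

$$Eu^2\le0.08277+0.315\cdot0.261+(0.29\cdot0.261+0.41\cdot0.45)^2<0.2327.$$

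Finally, $\mathrm{BP}(\pi)$ has characteristic function $\exp(-dE[1-\cos\theta u])\ge\exp(-\theta^2dEu^2/2)$, and $7.7\cdot0.2327<1.8$. Thus BP is a weakly continuous map of the compact convex set $\mathcal K$ into itself. The Schauder–Tychonoff theorem gives a fixed point. □

*Proof of Theorem 1.* Theorem 2 states that, for $r\le2.56$, we have $n^{-1}\ln Z\to B(r)$ in probability, and that every fixed point in $\mathcal K$ attains the infimum.

Each additional clause multiplies the conditional expectation of $Z$ by $7/8$. By Markov's inequality, $B$ is strictly decreasing on $[0,2.56]$. Differentiating the Poisson average gives

$$\partial_rB_r(\pi)=3E\ln(1-m_0m_1m_2)-2E\ln(1-m_1m_2m_3), \tag{7}$$

where $m_0$ is formed from an independent field of law $\mathrm{BP}(\pi)$. By (4) this derivative is bounded uniformly on $\mathcal K$. Hence $B$ is Lipschitz, and clearly $B(0)=\ln2$.

Take $r=2.56$, and let $\pi$ be the point mass at zero. Let $J$ be the difference of two independent Poisson$(3.84)$ variables. Its second, fourth and sixth moments are $d$, $3d^2+d$ and $15d^3+15d^2+d$. By (3),

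$$B(2.56)\le\ln2-3.84\,u_0+E\ln\cosh(u_0J/2)+5.12\ln\tfrac87<0.34652<\tfrac12\ln2.$$

So the root exists and is unique. The two limits follow for $r\le2.56$. For larger $r$, use the fact that adding clauses cannot increase $Z$.

It remains to prove the bound 2.3. Let $a_j=Em^j$ at a fixed point. Then $a_2=(1+T)/4\le0.3153$ and $a_3=(1+3T)/8\le0.223$. Wherever $B$ is differentiable, its derivative equals (7) evaluated at the minimizer. Since $c_2=1$ and $c_j\ge3/j$ for $j\ge3$,

$$-B'(r)=\sum_{j\ge1}\frac{a_j^3}j\le\frac18+\frac{a_2^3}2+\frac{0.223}3(0.2327-a_2^2)<0.1506.$$

Thus $B(2.3)>\frac12\ln2$. □

Theorem 1 settles the case $2^{n/2}$ of the question in (Bailey et al. 2007). It also shows that the transition lies strictly below the density 2.595 predicted by the expected number of solutions.

## On Estimating the Solution Number of 3-SAT

**Theorem 2** *Let $0<r\le2.56$, and let $\pi\in\mathcal K$ be any fixed point of $\mathrm{BP}$. Then*

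$$n^{-1}\ln Z\to B_r(\pi)=B(r)\quad\text{in probability}.$$

Fix such $r$ and $\pi$ for the rest of this section. Consider a clause of $\mathbb T$ whose children have $m_1=m$ and $m_2=w$. The first child's literal is false with probability $p=m$ if the parent's literal is true. Otherwise it is false with probability $q=m(1-w)/(1-mw)$. By (2), this channel has contraction coefficient

$$\Lambda(m,w)=\frac{m(1-m)}{1-mw}\big(1-\sqrt{1-w}\big)^2.$$

Put $f(w)=(1-\sqrt{1-w})^2/(2-w)$ and $\rho(w)=w/(2-w)$. With $t_1=(2m-1)^2$, a direct calculation gives

$$\Lambda(m,w)+\Lambda(1-m,w)=f\,\frac{1-t_1}{1-\rho^2t_1}\le(1-t_1)f+t_1f\rho^2\le f. \tag{8}$$

**Lemma 2** *Put $w=(1+\tau)/2$, and let a bar denote the even part in $\tau$. Then*

$$\overline f\le0.0572+0.1t+0.083x^2,\qquad\overline{f\rho^2}\le0.0064-0.1375t+0.22x^2.$$

*Proof.* We have $f=1-2\sqrt2\sqrt{1-\tau}/(3-\tau)=\sum_jf_j\tau^j$. For $j\ge2$,

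$$f_j=\tfrac13f_{j-1}+\tfrac{2\sqrt2}3\Big|\binom{1/2}j\Big|.$$

All coefficients are positive. To six places, $f_0,\dots,f_6$ are

$$0.057191,\ 0.157135,\ 0.170229,\ 0.115669,\ 0.075385,\ 0.050908,\ 0.036304.$$

Since $j|\binom{1/2}j|<0.113$ for $j\ge7$, induction gives $jf_j\le0.218$ for $j\ge6$. Hence $f_{2j}\le0.0711\,O_j/j$ for $j\ge3$, and

$$\overline f\le0.0572+0.1703t+0.028t^2+0.0711y.$$

By (3), $x^2/t^2\ge1/t+2/3+t/2+0.4t^2$. This exceeds $2.5$, because $1/t\ge3-3t+t^2$. Substituting $t^2\le0.4x^2$ proves the first bound.

Next, $\rho^2=\frac19+\sum_{j\ge1}8(2j-1)3^{-j-2}\tau^j$. So the coefficients of $\overline{f\rho^2}$ are positive. Evaluating at $\tau=\pm1$ shows that they sum to $1/2$. Computing the first four and moving the remaining mass to $t^4$ gives

$$\overline{f\rho^2}\le0.0064+0.0825t+0.1234t^2+0.0796t^3+0.2084t^4.$$

By (3), $0.22y$ exceeds the sum of the last three terms by at least

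$$t^2(0.0232+0.0328t-0.1163t^2+0.0786t^3).$$

This is nonnegative, since $0.0328t+0.0786t^3\ge0.1t^2$. The second bound follows. □

Let $A_\ell(\mathbb T)$ be the total variation distance, under $\mu$, between the joint law of the root value and the depth-$\ell$ values and the product of these two marginals.

**Lemma 3** *(a) The field $h_o$ is almost surely a function of $\mathbb T$. (b) $EA_\ell\to0$ as $\ell\to\infty$.*

*Proof.* (a) This is endogeny in the sense of (Aldous and Bandyopadhyay 2005). Put $\Delta=E\operatorname{Var}(h_o\mid\mathbb T)$, which is finite by (4). Given $\mathbb T$, the fields in disjoint subtrees are independent.

For one clause, let $u'$ result from $u$ by replacing $h_1$ with a conditionally independent copy $h_1'$. The Efron–Stein inequality gives $\Delta\le dE(u-u')^2$.

We have $(\partial u/\partial h_1)^2=(p-q)^2\le\Lambda$. Integrate from $h_1$ to $h_1'$, apply Cauchy–Schwarz, and average over the sign of the first child's literal. By (8),

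$$E(u-u')^2\le\tfrac12E(h_1-h_1')^2\,Ef=\Delta\,Ef.$$

Lemma 2 and (4) give $dEf\le7.7\cdot0.121<1$. So $\Delta=0$.

(b) Set $\eta_v=1$ at depth $\ell$, and define upwards

$$\eta_a=\eta_1\eta_2m_1m_2+\eta_1(1-\eta_2)\Lambda(m_1,m_2)+\eta_2(1-\eta_1)\Lambda(m_2,m_1),$$
$$\eta_v=1-\prod_{a\text{ child of }v}(1-\eta_a). \tag{9}$$

We claim that $\eta_v$ bounds the contraction coefficient from $v$ to its descendants at depth $\ell$. If a channel $X\to Y$ has coefficient at most $\eta$ and $(U,V)\to X\to Y$ is Markov, then conditioning on $V$ gives

$$I(U;Y,V)\le\eta I(U;X,V)+(1-\eta)I(U;V).$$

Apply this to the branches one at a time. When both children of a clause are observed, it matters only whether both literals are false. By (2), that channel has coefficient $m_1m_2$. This proves the claim. By Pinsker's inequality, it now suffices to show that $\varepsilon_\ell=E\eta_o\to0$.

The quantities $\eta_o$ and $h_o$ are dependent, but the dependence has a useful sign. Since $\eta_a$ and $u_a$ do not depend on the sign $s_{oa}$, the Poisson product formula gives, for $\ell\ge1$,

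$$\begin{aligned}E[(1-\eta_o)\cos\theta h_o]&=\exp\big(-dE[1-(1-\eta_a)\cos\theta u_a]\big)\\&\ge e^{-dE\eta_a}\,e^{-dE[1-\cos\theta u_a]}=(1-\varepsilon_\ell)\,E\cos\theta h_o.\end{aligned}$$

Equality holds at $\theta=0$. Compare second derivatives there, and also integrate against the Fourier transform of $\operatorname{sech}^2(h/2)$. Writing $\varepsilon=\varepsilon_\ell$, we obtain

$$E[(1-\eta_o)x^2]\le0.45(1-\varepsilon),\qquad E[(1-\eta_o)t]\le(1-\varepsilon)T,\qquad E[\eta_ot]\ge\varepsilon T. \tag{10}$$

These bounds hold trivially for $\ell=0$.

Now attach two independent trees of depth $\ell$ to a clause, and average over the signs of their literals. The first term of $\eta_a$ has mean $\varepsilon^2/4$. By (8) and the last bound of (10), the other two terms together have mean at most

$$\varepsilon\,E\Big[(1-\eta_2)\big((1-T)\overline f+T\,\overline{f\rho^2}\big)\Big].$$

Insert Lemma 2. The resulting coefficients of $t$ and $x^2$ are positive, because $T\le0.261$. So (10) bounds this mean by

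$$\varepsilon(1-\varepsilon)(0.09455+0.11085T-0.2375T^2)\le0.108\,\varepsilon(1-\varepsilon).$$

Since $d\le7.7$, it follows that

$$-\ln(1-\varepsilon_{\ell+1})\le0.8316\,\varepsilon_\ell+1.0934\,\varepsilon_\ell^2.$$

The function $-\ln(1-\varepsilon)/\varepsilon$ is convex. Its tangent at $0.45$ lies above $0.838+1.088\varepsilon$, which exceeds $0.8316+1.0934\varepsilon$ on $[0,1]$. Hence $\varepsilon_\ell$ decreases to zero. □

By Lemma 3(a), for each edge $(v,a)$ the component of $v$ in $\mathbb T-a$ determines a field. These fields satisfy the recursion in every direction. Consequently $\mu$ does not depend on the choice of root. Its variable marginals $p_v$ and clause marginals $b_a$ are functions of the tree as seen from $v$ and $a$. On a finite connected set of clauses, $\mu$ equals

$$\prod_vp_v\prod_a\psi_a,\qquad\psi_a=b_a\Big/\prod_{v\in a}p_v. \tag{11}$$

Write $H$ for entropy and $D$ for relative entropy. For a typical clause $a$,

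$$EH(p_o)-r\,ED\big(b_a\,\big\|\,\textstyle\prod_{v\in a}p_v\big)=B_r(\pi). \tag{12}$$

To see this, let $g_{av}$ equal $1$ if the literal of $v$ in $a$ is true. Otherwise let it equal $1-m_im_j$, where $i,j$ are the other two variables of $a$. Put $z_o=\sum_{\sigma_o}\prod_{a\ni o}g_{ao}$. Then

$$H(p_o)=\ln z_o-\sum_{a\ni o}E_\mu\ln g_{ao},\qquad D=2\ln(1-m_1m_2m_3)-\sum_{v\in a}E_\mu\ln g_{av}.$$

The two sums cancel in (12) by the Poisson size-bias identity, because $d=3r$.

**Lemma 4** *For every $\beta>0$, $\liminf n^{-1}E\ln Z_\beta\ge B_r(\pi)$.*

*Proof.* We construct a formula $\Phi^*$ that has many near-solutions and is close to $\Phi$ in relative entropy.

(a) *Types.* Fix $R$. The type of an edge consists of its sign and the two signed trees of $R$ edge levels that grow away from its endpoints in the universal cover. The kind of a clause is the triple of its edge types.

Cut each edge into a slot and a half-edge at the variable. Any rematching within types preserves all types. Indeed, by induction on $j\le R$, the trees of $j$ levels on both sides of each half-edge are unchanged. So, given the types of all slots and half-edges, $\Phi$ is a uniform type-preserving matching (compare Bordenave and Caputo 2015).

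Let $\hat p_v$ be the conditional expectation of $p_v$ in $\mathbb T$ given the radius-$R$ ball at $v$. It is determined by the type $\kappa$ of any incident edge, so we also write $\hat p_\kappa$. Take the conditional expectation of $b_a$ given its kind, and adjust each coordinate by an optimal coupling. This gives a law $\hat b_a$ whose marginals are exactly the $\hat p_v$.

By martingale convergence, $\hat p_v\to p_v$ and $\hat b_a\to b_a$ as $R\to\infty$. Define $\hat\psi_a$ and $\hat\mu$ as in (11). Let $\Delta_{\ell,R}$ be the total variation distance between $\mu$ and $\hat\mu$ on the depth-$\ell$ ball. For fixed $\ell$ it tends to zero in probability.

Fix $\delta>0$. There is a constant $K$, independent of $R$, with the following property. For large $R$, some finite set of kinds has total probability at least $1-2\delta$ and has all its $\hat p_v$ in $[1/K,1-1/K]$. Give every clause an independent uniform time in $[0,1]$. Call a clause *active* if its kind is in this set and its time is at most $1-\delta$.

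Let $\mathcal D$ record all types and times. With high probability the type statistics approach those of $\mathbb T$, and we condition on such a $\mathcal D$. On the remaining event we take $\Phi^*=\Phi$, which affects $E\ln Z_\beta$ by $o(n)$.

(b) *Planting.* Draw $\sigma_v\sim\hat p_v$ independently. Process the active clauses in order of time. Each clause draws a pattern from $\hat b_a$. It then matches each slot to a uniform free half-edge of the right type whose variable has the required value. If there is none, it ignores the value. Finally, match the inactive clauses uniformly. Call the result $\Phi^*$.

For each of the finitely many active types $\kappa$, there are always $\Omega(n)$ free half-edges. By Hoeffding's inequality, the fraction of them with value $i$ is always $\hat p_\kappa(i)+o(1)$, except with probability $e^{-n^{\Omega(1)}}$. The likelihood ratio of one step is at most polynomial in $n$, so this exception is negligible below.

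Given $\sigma$, each step therefore has likelihood ratio $\hat\psi_a(\sigma)+o(1)$ with respect to uniform matching. By the chain rule,

$$I(\sigma;\Phi^*\mid\mathcal D)\le\sum_{a\text{ active}}D\big(\hat b_a\,\big\|\,\textstyle\prod\hat p_v\big)+o(n).$$

The expected fraction of clauses violated by $\sigma$ is at most $3\delta+o_R(1)+o(1)$. The Gibbs variational inequality and (12) give

$$E\ln Z_\beta(\Phi^*)\ge H(\sigma\mid\Phi^*,\mathcal D)-\beta E\,\mathrm{viol}(\sigma)\ge n\big(B_r(\pi)-3\beta r\delta-o_R(1)-o(1)\big). \tag{13}$$

(c) *The planting is almost invisible.* Let $G$ be the partial matching just before an active clause $a$. Choose uniform free half-edges of its three types, at variables $v_1,v_2,v_3$. When $\sigma$ is hidden, the likelihood ratio of this choice is $E[\hat\psi_a(\sigma_{v_1},\sigma_{v_2},\sigma_{v_3})\mid G]+o(1)$.

The function $\hat\psi_a$ lies in $[0,K^3]$ and has mean one under $\prod\hat p_{v_i}$. Relative entropy is at most $\chi^2$ divergence. So this step contributes at most

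$$K^6\,E\Big\|\operatorname{Law}(\sigma_{v_1},\sigma_{v_2},\sigma_{v_3}\mid G)-\prod_i\hat p_{v_i}\Big\|_{TV}+o(1) \tag{14}$$

to $D(\Phi^*\|\Phi)$.

Explore the depth-$\ell$ balls of the $v_i$ in $G$. Their sizes are bounded, and with high probability they are disjoint trees. All slots and half-edges of a type $\kappa$ have the same marginal $\hat p_\kappa$. Thus, on crossing an edge, the types at the next node have the same limiting law as under uniform matching, whatever value the edge carries. At a clause, the remaining values follow the conditional law from $\hat b_a$.

Each ball is therefore asymptotically a subtree of $\mathbb T$, seen from an edge of the given type. The subtree is selected independently of the values, and the values have law $\hat\mu$.

Let $N_{\kappa i}$ count the half-edges of type $\kappa$ and value $i$, and let $F_{\kappa i}$ count the free ones among them. Outside the negligible exception,

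$$\Pr[G,\sigma\mid\mathcal D]=\prod_v\hat p_v(\sigma_v)\prod_{c\in G}\hat b_c(\sigma_c)\prod_{\kappa,i}\frac{F_{\kappa i}!}{N_{\kappa i}!}.$$

Suppose that boundedly many values are allowed to vary. Up to a factor $1+o(1)$, the last product is then proportional to the product of $1/\hat p_v(\sigma_v)$ over their matched half-edges. So, given $G$ and all values outside the interiors of the three balls, these interiors are asymptotically independent and follow the conditional laws of $\hat\mu$.

Revealing these outside values can only increase the expectation in (14). For each ball, observing the whole depth-$\ell$ boundary in $\mathbb T$ increases it further. So each $v_i$ contributes at most the conditional mean of $A_\ell+3\Delta_{\ell,R}$ given its edge type. Summing over slots,

$$\limsup_n n^{-1}D(\Phi^*\|\Phi)\le K^6\,E\big[\deg(o)(A_\ell+3\Delta_{\ell,R})\big]. \tag{15}$$

By Lemma 3(b), the right side tends to zero as $R\to\infty$ and then $\ell\to\infty$.

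(d) *Transfer.* The bounded differences inequality and the variational formula for relative entropy give

$$E\ln Z_\beta(\Phi^*)\le E\ln Z_\beta(\Phi)+\beta\sqrt{M\,D(\Phi^*\|\Phi)/2}.$$

Combine this with (13) and (15), and then let $\delta\to0$. □

It remains to pass from $Z_\beta$ to $Z$. Consider a formula in which some clauses are hard and the others have penalty $e^{-\beta}$. A *state* $\omega$ consists of an assignment and a set of soft clauses that are switched off. Each soft clause contributes weight $e^{-\beta}$ when off and $1-e^{-\beta}$ when on. A state is *feasible* if its assignment satisfies every clause that is not off.

Sampling a feasible state in proportion to its weight gives the Gibbs measure on assignments. A clause with a distinguished slot is *critical* if it is not off and the distinguished literal is its only true literal.

**Lemma 5** *Fix the variables in all clauses, a set $W$ of clauses with one distinguished slot each, and all signs outside $W$. Draw the signs in $W$ uniformly, and then sample a feasible state if one exists. For every increasing family $\mathcal U$ of subsets of $W$,*

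$$\Pr[\text{a state exists and its set of critical clauses in }W\text{ lies in }\mathcal U]\le\Pr[W_{1/4}\in\mathcal U],$$

*where $W_{1/4}$ contains each clause of $W$ independently with probability $1/4$.*

*Proof.* Order the states by independent exponential clocks whose rates are their weights. The first feasible state has the required law, so it suffices to treat a fixed order.

Encode the signs of $a\in W$ by the pattern $s_a\in\{0,\dots,7\}$ that $a$ forbids. Let $\omega_a\in\{0,\dots,7\}$ be the pattern of the state $\omega$ on $a$. Let $\mathcal S$ be the set of sign vectors $s$ whose first feasible state $\omega^s$ exists and has critical set $C_s\in\mathcal U$. For $s\in\mathcal S$ define a function on $\{0,\dots,7\}^W$ by

$$P_s(z)=\prod_{a\notin C_s}\mathbf 1[z_a=s_a]\prod_{a\in C_s}(z_a-\omega^s_a).$$

We use a triangularity argument of the kind in (Frankl 1982). Clearly $P_s(s)\ne0$. Suppose that $P_s(s')\ne0$ for some $s'\in\mathcal S$ other than $s$. Then $\omega^s$ is feasible for $s'$. So either $\omega^{s'}$ comes earlier than $\omega^s$, or the two states are equal.

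In the second case $C_{s'}\subsetneq C_s$. Indeed, the signs agree outside $C_s$, and only one sign pattern makes a clause critical for a given state. The evaluation matrix is therefore triangular, and the $P_s$ are linearly independent.

Each $P_s$ is a combination of monomials $\prod_az_a^{e_a}$ with $0\le e_a\le7$ and $\{a:e_a\le1\}\in\mathcal U$. There are exactly $8^{|W|}\Pr[W_{1/4}\in\mathcal U]$ such monomials. This number bounds $|\mathcal S|$. □

**Lemma 6** *For every $\delta>0$, $\lim_{\beta\to\infty}\limsup_n\Pr[\ln Z<\ln Z_\beta-\delta n]=0$.*

*Proof.* Make the clauses hard one at a time. Let $\nu_j$ be the Gibbs measure in which clause $j$ is absent, the earlier clauses are hard and the later ones are soft. Put $X_j=-\ln\nu_j(\text{clause }j\text{ is satisfied})$, with $X_j=0$ if $\nu_j$ does not exist. Making clause $j$ hard lowers the logarithm of the partition function by at most $\ln(1+e^{X_j-\beta})$.

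We claim that, uniformly in $j$ and $\beta$,

$$\Pr[X_j>k]=O(k^{-16})\qquad(3\le k\le n^{1/10}). \tag{16}$$

Consider the depth-$\ell$ balls around the three variables of clause $j$, in the formula without that clause. Take $\ell=\lfloor c\ln k\rfloor$ for a small constant $c$. By comparison with a branching process, the size of a ball has 21st moment $e^{O(\ell+1)}=O(k)$. So a ball has more than $k$ nodes with probability $O(k^{-20})$.

If all three balls have at most $k$ nodes and none is a tree, their joint exploration has at least two collisions. This has probability $O(k^4/n^2)=O(k^{-16})$.

Suppose that the ball at $v$ is a tree with at most $k$ nodes. Distinguish the parent slot of each of its clauses. Call every variable at depth $\ell$ *blocked*. Call an inner variable blocked if it has a critical child clause whose two children are blocked.

If $v$ is not blocked, we can flip it by the usual local rearrangement (see Semerjian 2008). Flip $v$, flip one unblocked child in each of its critical child clauses, and continue in the same way. The new state is feasible and has the same weight. At most $2^k$ states have the same image. So if $\nu_j(v\text{ is blocked})\le1/2$, each value of $v$ has probability at least $2^{-k-1}$, and $X_j\le k$.

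Being blocked is an increasing property of the critical set. For large $n$, a tree ball with at most $k$ nodes can be coupled as a subtree of the tree with Poisson$(8)$ child clauses. By Lemma 5, the probability that the ball is such a tree and $v$ is blocked is at most $q_\ell$, where

$$q_0=1,\qquad q_{i+1}=1-e^{-2q_i^2}.$$

On $(0,1)$ we have $-\ln(1-q)/q^2\ge1/q+1/2+q/3+q^2/4>2$. Hence $q_i\to0$. Since $q_{i+1}\le2q_i^2$, the decay is doubly exponential, and $q_\ell=O(k^{-20})$. Markov's inequality now proves (16).

By (16), with high probability every $X_j$ is at most $n^{1/10}$, and then $Z>0$. The expectation of $\ln Z_\beta-\ln Z$ on this event is at most

$$\sum_jE\big[\ln(1+e^{X_j-\beta});\,X_j\le n^{1/10}\big]=n\cdot O(\beta^{-15}).$$

Markov's inequality finishes the proof. □

*Proof of Theorem 2.* Lemma 4, the concentration of $\ln Z_\beta$ and Lemma 6 give $n^{-1}\ln Z\ge B_r(\pi)-\delta$ with high probability, for every $\delta>0$. Comparing this with (1) shows that $B_r(\pi)\le B_r(\pi')$ for every admissible $\pi'$. So $B_r(\pi)=B(r)$, and (1) applied to $\pi$ gives the convergence. □

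Thus $e^{nB(r)}$ estimates the number of solutions within a factor $e^{o(n)}$, with high probability. Like the estimate of (Yin and Huang 2011), it depends only on the parameters of the model.

It can also be computed to any accuracy. The functional $B_r$ is $12r$-Lipschitz in the Wasserstein distance $W_1$. Its minimum is attained among symmetric laws with $Eh^2\le1.8$, and these have finite nets consisting of rational, finitely supported laws. Since $B$ decreases at rate at least $\ln(8/7)$, the critical density of #3SAT($\ge2^{n/2}$) is computable to any accuracy as well.

## Conclusion

We have proved the Monasson–Zecchina formula for random 3-SAT at all densities up to 2.56. It gives the exact phase transition of #3SAT($\ge2^{\gamma n}$) for $1/2\le\gamma<1$, including the problem #3SAT($\ge2^{n/2}$). We have not treated the density $r=r_{cr}$ itself. We have also not treated the thresholds $2^{n/3},2^{n/4},\dots$, which require densities beyond the range of the tree estimates in Lemmas 1 and 3.
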